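# A Converse Theorem for Gaussian Projections of Smooth Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Baraniuk and Wakin showed that a smooth manifold survives a random projection. We prove a *converse*, which makes no structural assumption on the data. Fix any compactly supported distribution on $\mathbb R^N$ and a length $\tau>0$, and let $\Phi$ be an $M\times N$ Gaussian matrix with $N\ge M\log M$. Suppose the projected data lie within root-mean-square distance $\sigma$ of a $K$-dimensional manifold $\mathcal Y\subset\mathbb R^M$ of reach at least $\tau$, which may be chosen after seeing them. Suppose also that $M$ exceeds a constant times the sum of $K$ and the logarithm of the normalized volume of $\mathcal Y$. Then, outside an event of probability $Ce^{-cM}$, the original data lie within $C\sigma$ of a $C$-bi-Lipschitz copy of $\mathcal Y$ with reach at least $\tau/(CK^5)$. The constants are absolute. The required $M$ does not depend on $N$, on the number of data points, or on $\sigma$, and the condition on $M$ is sharp up to its constant.

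A second theorem covers every model whose secants have small Gaussian width, and it tolerates outliers. Fitting such a model to the projected data certifies that $\Phi$ preserved their distances up to a factor $1\pm\epsilon$ and additive errors of the order of the fitting error. We derive a valid stopping rule for taking measurements, and we reduce approximate testing of the manifold hypothesis to testing in the measurement space.

**Keywords.** Manifolds, random projections, reach, manifold hypothesis, manifold learning, Compressed Sensing.

**AMS Subject Classification.** 53A07, 60B20, 62R30, 68T05, 94A12.

## 1 Introduction

### 1.1 Models found in compressed data

Signals governed by a few parameters tend to lie near a low-dimensional manifold in $\mathbb R^N$. Baraniuk and Wakin [3] proved that a random linear map $\Phi:\mathbb R^N\to\mathbb R^M$ nearly preserves all distances on such a manifold, even when $M$ is far smaller than $N$. In Section 4.2 of their paper they proposed to acquire only the measurements $\Phi x$ and to learn the manifold in $\mathbb R^M$.

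This proposal leaves a logical gap. The hypothesis of the theorem concerns the signals $x$, which are never observed. The number of measurements it requires depends on a dimension, a volume and a curvature bound, and these are the things one set out to learn. What the observer actually has is a cloud in $\mathbb R^M$ that fits some manifold. The inference needed runs in the opposite direction:

*If the measurements lie near a smooth manifold, must the signals lie near one too?*

Some restriction is necessary, because projection can create structure. The vertices of a very large simplex are far from every manifold of given volume and reach. Their projections form a Gaussian cloud in $\mathbb R^M$, which a long enough curve fits well. We determine, up to a constant factor, how complex a manifold can be before its appearance stops being evidence about the signals.

### 1.2 Inference across a random projection

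#### 1.2.1 From signals to measurements

The bound of [3] was sharpened in [6, 10, 15]. For a manifold of dimension $K$, volume $V$ and reach $\tau$, distortion $\epsilon$ is achieved with $M=O(H/\epsilon^2)$ Gaussian measurements, where

$$H=K+\log_+\frac{V}{\omega_K\tau^K} \tag{1}$$

and $\omega_K$ is the volume of the unit ball of $\mathbb R^K$. For a general set, Gordon's theorem [13] gives the same conclusion with $H$ replaced by the squared Gaussian width of the set's secants. Hegde, Wakin and Baraniuk [14] analyzed manifold learning from random projections and proposed a greedy procedure for choosing $M$. All of these guarantees assume a model in $\mathbb R^N$ from the start.

#### 1.2.2 From measurements to signals

Converse statements are known for some models with finitely many parameters. A random projection preserves the cost of the best $k$-dimensional subspace when $M=O(k/\epsilon^2)$ [7]. It preserves the cost of every $k$-means clustering when $M=O(\epsilon^{-2}\log(k/\epsilon))$ [19]. Charikar and Waingarten [5] treat flats and unions of $k$ lines, the latter with $M$ of order $k\log\log n$ for $n$ points.

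A separate line of work checks a sketch after the fact. Ward [22] uses held-out measurements to estimate the error of a reconstruction, and Balabanov and Nouy [1] certify a subspace embedding with a second sketch. Barman, Bhattacharyya and Ghoshal [4] test for sparsity in an unknown dictionary by estimating a Gaussian width from linear queries.

#### 1.2.3 Manifold models

Fefferman, Mitter and Narayanan [12] formalized the *manifold hypothesis*: a distribution is close in mean square to some manifold of given dimension, volume and reach. They gave a test for it, with gaps depending only on the dimension, that uses the uncompressed samples. We know of no earlier converse theorem for this class.

The usual methods do not supply one. The manifolds with $H\le cM$ form an infinite-dimensional family, and even at unit resolution their number is doubly exponential in $M$. This rules out a direct union bound. One can cover a fitted manifold by balls whose radius is the noise level $\sigma$ and apply [19]. That costs about $K\log(\tau/\sigma)$ extra measurements, and it yields a set of cluster centers with no control of curvature.

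### 1.3 Contributions: Lifting manifolds from the measurement space

Our main result (Theorem 3.1) says that, for Gaussian $\Phi$, the condition $M\ge CH$ may be checked on the manifold that one *sees*. Once a lower bound on the reach is fixed, every manifold in $\mathbb R^M$ that meets this condition lifts to $\mathbb R^N$, provided $N\ge M\log M$. The lift is diffeomorphic to the observed manifold. Its distances are the same up to an absolute constant, its fitting error grows by at most an absolute constant, and its reach shrinks by at most $CK^5$. The data may be sparse and may cover only part of the manifold.

Theorem 3.2 is the corresponding converse to Gordon's theorem. It applies to arbitrary compact models of small width and allows outliers, but makes no claim about smoothness. When the projected set is exactly a manifold, distances and reach transfer with factors $1\pm\epsilon$ (Corollary 3.1). Proposition 3.1 shows that spurious manifolds do appear once $H$ is a sufficiently large multiple of $M$.

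The proof rests on one observation. A simple manifold in $\mathbb R^M$ can itself be compressed, so half of the measurements determine the other half through a smooth function. The two halves are independent. Unless $\Phi$ was exceptional, the first half therefore determines many *other* possible second halves, and together these determine the signal.

Section 2 collects the geometric tools. Section 3 states and proves the results, and Section 4 applies them to acquisition and learning.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm. The letters $C,c$ denote positive absolute constants that may change from line to line, and $C_B,c_B$ may depend on a parameter $B$. A map is $B$-*bi-Lipschitz* if it changes every distance by a factor between $1/B$ and $B$.

A *Gaussian matrix* with $k$ rows has independent $\mathcal N(0,1/k)$ entries. On a fixed $j$-dimensional subspace, its singular values lie within

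$$\sqrt{j/k}+t \quad\text{of } 1,\qquad\text{except with probability } 2e^{-kt^2/2}. \tag{2}$$

See [21] for this and the other concentration inequalities we use. Throughout, $\Phi$ is an $M\times N$ Gaussian matrix.

The data are a probability measure $\mu$ on $\mathbb R^N$ with compact support $X$. A finite data set is a special case. For a compact set $\mathcal Y\subset\mathbb R^M$ we put

$$\operatorname{err}_p(\Phi,\mathcal Y)=\|\operatorname{dist}(\Phi x,\mathcal Y)\|_{L^p(\mu)}.$$

A *manifold* is a compact $C^\infty$ submanifold without boundary, of positive dimension and not necessarily connected. Its tangent space at $y$ is $\operatorname{Tan}_y$, with orthogonal projector $P_y$. For a map $f$ on a manifold, $\dot f$ and $\ddot f$ are derivatives along an arbitrary unit speed geodesic, and $[f]_2=\sup|\ddot f|$. This number also bounds the Hessian of $f$ as a bilinear map.

### 2.2 Condition number

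The *reach* of a closed set is the largest $\tau$ such that every point at distance less than $\tau$ has a unique nearest point in the set. For a manifold, $1/\tau$ is the condition number used in [3]. We state the local facts for reach at least $1$; the general case follows by scaling.

**Lemma 2.1** [11, Theorem 4.18], [20, Section 6] *A closed set has reach at least $\tau$ if and only if $\operatorname{dist}(y'-y,\operatorname{Tan}_y)\le|y'-y|^2/(2\tau)$ for all its points $y,y'$, where $\operatorname{Tan}_y$ is the tangent cone. On a manifold of reach at least $1$, the second fundamental form has norm at most $1$, and points with $|y-y'|\le1/2$ are joined by a geodesic of length at most $2|y-y'|$.*

The next lemma is standard. We include a proof because we need constants that do not depend on the dimension.

**Lemma 2.2** (Charts) *Let $\mathcal A$ be a manifold of reach at least $1$, and let $a\in\mathcal A$. There is a smooth map $f_a$ from the open ball of radius $1/20$ in $\operatorname{Tan}_a$ into $\mathcal A$, with first and second derivatives of norm at most $2$, such that $P_a(f_a(\xi)-a)=\xi$. Moreover $f_a(P_a(y-a))=y$ for all $y\in\mathcal A$ with $|y-a|<1/20$.*

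**Proof:** See Appendix A.

**Lemma 2.3** (Images) *Let $\mathcal A$ be a manifold of reach at least $1$. Let $F$ be a smooth $B$-bi-Lipschitz map on $\mathcal A$ with $[F]_2\le\Lambda$, where $\Lambda\ge1$. Then $F(\mathcal A)$ is a manifold of reach at least $1/(4B^2\Lambda)$.*

**Proof:** The map $F$ is an injective immersion. Put $z=F(y')-F(y)$. If $|y-y'|\le1/2$, Taylor's theorem along a geodesic gives $\operatorname{dist}(z,\operatorname{Tan}_{F(y)})\le2\Lambda|y-y'|^2\le2\Lambda B^2|z|^2$. Otherwise $|z|\ge1/(2B)$, and that distance is at most $|z|\le2B|z|^2$. Now apply Lemma 2.1. $\square$

### 2.3 Covering and complexity

**Lemma 2.4** (Partition of unity) *Let $\mathcal A$ be a $K$-dimensional manifold of reach at least $1$ and volume $V$. Let $A$ be a maximal $h$-separated subset, where $0<h\le1/100$. Then $\#A\le(4/h)^KV/\omega_K$. There are smooth functions $\chi_a\ge0$, $a\in A$, that sum to $1$, with $\chi_a$ supported within distance $2h$ of $a$ and*

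$$\sum_a|\dot\chi_a|\le CK/h,\qquad\sum_a|\ddot\chi_a|\le CK^2/h^2 .$$

**Proof:** See Appendix A.

We call $a$ *active* at $y$ if $|y-a|\le2h$. If $g=\sum_a\chi_ag_a$, then at each point, and for any vectors $z,z'$,

$$\dot g=\sum_a\chi_a\dot g_a+\sum_a\dot\chi_a(g_a-z),\qquad
\ddot g=\sum_a\chi_a\ddot g_a+2\sum_a\dot\chi_a(\dot g_a-z')+\sum_a\ddot\chi_a(g_a-z). \tag{3}$$

For a set $\mathcal Y$, let $S(\mathcal Y)$ be its set of unit secants $(y-y')/|y-y'|$. Its *width* is $w(\mathcal Y)=\mathbb E\sup_{s\in S(\mathcal Y)}\langle g,s\rangle$, where $g$ is a standard Gaussian vector. A single point has width $0$. For a manifold of dimension $K$, volume $V$ and reach at least $\tau$, we write $H_\tau(\mathcal Y)$ for the quantity (1).

**Lemma 2.5** [15] *A manifold $\mathcal Y$ of reach at least $\tau$ satisfies $w(\mathcal Y)^2\le CH_\tau(\mathcal Y)$.*

The bound in [15] is $w^2\le128\,(\ln(\alpha^2+3^K\alpha)+4K)$ with $\alpha\le41^KV/(\omega_K\tau^K)$, which gives this form.

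## 3 Main Results

### 3.1 Theory

**Theorem 3.1** *Let $\mu$ be any compactly supported probability measure on $\mathbb R^N$, where $N\ge M\log M$. Fix $\tau>0$ and $2\le p\le\infty$. With probability at least $1-Ce^{-cM}$, the Gaussian matrix $\Phi$ has the following property.*

*Let $\mathcal Y\subset\mathbb R^M$ be any manifold, of any dimension $K$ and volume $V$, with reach at least $\tau$ and*

$$M\ge C\left(K+\log_+\frac{V}{\omega_K\tau^K}\right). \tag{4}$$

*Then for every $\sigma>\operatorname{err}_p(\Phi,\mathcal Y)$ there is a smooth embedding $F:\mathcal Y\to\mathbb R^N$ such that:*

1. *$F$ is $C$-bi-Lipschitz;*
2. *the manifold $\mathcal M=F(\mathcal Y)$ has reach at least $\tau/(CK^5)$ and volume at most $C^KV$;*
3. *$\|x-F(y(x))\|_{L^p(\mu)}\le C\sigma$, where $y(x)$ is any Borel choice of a point of $\mathcal Y$ nearest to $\Phi x$.*

**Proof:** See Section 3.2.

The next result shows that the projection also preserved distances. It needs no smoothness and no relation between $M$ and $N$.

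**Theorem 3.2** *Let $\mu$ be any probability measure with compact support $X\subset\mathbb R^N$. Fix $0<\epsilon\le1/2$ and a continuous nondecreasing loss $\ell:[0,\infty)\to[0,\infty)$. With probability at least $1-Ce^{-c\epsilon^2M}$, the Gaussian matrix $\Phi$ has the following property.*

*Let $\mathcal Y\subset\mathbb R^M$ be any compact set with $M\ge C\epsilon^{-2}w(\mathcal Y)^2$, and let $\sigma>\int\ell(\operatorname{dist}(\Phi x,\mathcal Y))\,d\mu$. Then there is a Borel function $e:X\to[0,\infty)$ with $\int\ell(e)\,d\mu\le5\sigma$ such that:*

1. *for all $x,x'\in X$,*
$$\Big|\,|\Phi x-\Phi x'|-|x-x'|\,\Big|\le\epsilon|x-x'|+C\big(e(x)+e(x')\big); \tag{5}$$
2. *some $(1+\epsilon)$-Lipschitz map $D:\mathbb R^M\to\mathbb R^N$ satisfies $|D(\Phi x)-x|\le C\epsilon^{-1/2}e(x)$ on $X$;*
3. *some $C$-bi-Lipschitz map $F:\mathbb R^M\to\mathbb R^N\times\mathbb R^M$ satisfies $|F(\Phi x)-(x,0)|\le Ce(x)$ on $X$.*

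*The same statement holds with the hypothesis $\sigma>\operatorname{err}_\infty(\Phi,\mathcal Y)$ and the bound $\sup_Xe\le\sigma$.*

**Proof:** See Section 3.3.

When the projected set is itself a manifold, almost nothing is lost.

**Corollary 3.1** *Let $X\subset\mathbb R^N$ be any compact set, and fix $\tau>0$ and $0<\epsilon\le1/2$. With probability at least $1-Ce^{-c\epsilon^2M}$ the following implication holds. If $\Phi X$ is a $K$-dimensional manifold of reach at least $\tau$ with $M\ge C\epsilon^{-2}H_\tau(\Phi X)$, then $X$ is a $K$-dimensional $C^{1,1}$ submanifold of reach at least $(1-\epsilon)\tau$, and*

$$(1-\epsilon)|x-x'|\le|\Phi x-\Phi x'|\le(1+\epsilon)|x-x'|\qquad\text{for all }x,x'\in X. \tag{6}$$

**Proof:** See Section 3.4.

Finally, condition (4) cannot be relaxed by more than a constant factor.

**Proposition 3.1** *Let $1\le K<M$, $0<\alpha<1$ and $V',\tau'>0$, and let $\mu$ be uniform on the standard basis of $\mathbb R^N$. There is a $K$-dimensional manifold $\mathcal Y\subset\mathbb R^M$ of reach at least $\tau=\alpha/8$, with $H_\tau(\mathcal Y)\le CM\log(2/\alpha)$, such that $\operatorname{err}_2(\Phi,\mathcal Y)<\alpha$ with probability tending to $1$ as $N\to\infty$. Yet for large $N$, every $K$-dimensional manifold in $\mathbb R^N$ of volume at most $V'$ and reach at least $\tau'$ is at root-mean-square distance more than $1/2$ from $\mu$.*

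**Proof:** See Appendix D.

### 3.2 Proof of Theorem 3.1

In Section 3.2.1 we split the measurements into two halves, each of which sees $\mathcal Y$ faithfully. In Section 3.2.2 we freeze the first half and show that many replacements for the second half also produce data near a manifold. These manifolds can differ from $\mathcal Y$ even in dimension. Section 3.2.3 nevertheless extracts a smooth embedding of $\mathcal Y$ from each of them, and Section 3.2.4 concatenates the embeddings. Section 3.2.5 brings the result back into $\mathbb R^N$.

#### 3.2.1 Splitting the measurements

We may assume that $M$ is large, since otherwise the probability bounds are vacuous. Let $m=\lfloor M/2\rfloor$ and define

$$Lz=\sqrt{M/m}\,(z_1,\dots,z_m),\qquad Rz=\sqrt{M/(M-m)}\,(z_{m+1},\dots,z_M).$$

Both maps have norm at most $2$. The matrices $\Psi=L\Phi$ and $\Theta=R\Phi$ are independent Gaussian matrices, and we write $\Phi=[\Psi,\Theta]$.

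A set $\mathcal Y\subset\mathbb R^M$ is *$\epsilon$-balanced* if $|Ls|$ and $|Rs|$ lie in $[1-\epsilon,1+\epsilon]$ for every $s\in S(\mathcal Y)$. For a manifold, the same then holds for unit tangent vectors. The following lemma is a form of the forward embedding theorem.

**Lemma 3.1** *If $M\ge C\epsilon^{-2}w(\mathcal Y)^2$ and $U$ is uniform on $SO(M)$, then $U\mathcal Y$ is $\epsilon$-balanced with probability at least $3/4$.*

**Proof:** For a unit vector $s$, the variable $\xi_s=|LUs|^2-1$ has mean zero and is a $C$-Lipschitz function of $U$. The increment $\xi_s-\xi_{s'}=\langle LU(s-s'),LU(s+s')\rangle$ is $C|s-s'|$-Lipschitz in $U$. By concentration on $SO(M)$, its subgaussian norm is at most $C|s-s'|/\sqrt M$. Talagrand's comparison inequality [21, Section 8.6] gives $\mathbb E\sup_{S(\mathcal Y)}|\xi_s|\le Cw(\mathcal Y)/\sqrt M$; here we use that $w(\mathcal Y)\ge c$ whenever there is a secant. The same bound holds for $R$, and Markov's inequality finishes the proof. $\square$

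#### 3.2.2 Resampling half of the measurements

Let $\operatorname{cost}(\Phi,\mathcal Y)$ denote either $\operatorname{err}_p(\Phi,\mathcal Y)$ or the integral in Theorem 3.2. In both cases the cost is continuous in $\Phi$ and is unchanged when $\Phi$ and $\mathcal Y$ are rotated together.

Let $\mathfrak F$ be a nonempty rotation-invariant family of compact sets that satisfy the hypothesis of Lemma 3.1. Define the open set

$$E(\Psi,\sigma)=\big\{\Theta:\ \operatorname{cost}([\Psi,\Theta],\mathcal Y')<\sigma\ \text{ for some $\epsilon$-balanced }\mathcal Y'\in\mathfrak F\big\}.$$

**Lemma 3.2** *Let $0<\delta<1$. With probability at least $1-2\delta$, the following holds for every $\mathcal Y\in\mathfrak F$ and every $\sigma>\operatorname{cost}(\Phi,\mathcal Y)$. There is a rotation $U$ such that $U\mathcal Y$ is $\epsilon$-balanced and $E(LU\Phi,\sigma)$ has Gaussian measure greater than $\delta$.*

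**Proof:** Let $\kappa(\Phi)$ be the infimum of $\operatorname{cost}(\Phi,\mathcal Y')$ over the balanced members of $\mathfrak F$. It is upper semicontinuous, hence Borel. With $\Theta'$ an independent copy of $\Theta$, put

$$\nu([\Psi,\Theta])=\mathbb P_{\Theta'}\big\{\kappa([\Psi,\Theta'])\le\kappa([\Psi,\Theta])\big\}.$$

Given $\Psi$, this is the distribution function of a random variable evaluated at that variable. Hence $\mathbb P\{\nu(\Phi)\le\delta\}\le\delta$.

For an independent uniform rotation $U$, the matrix $U\Phi$ has the same law as $\Phi$. By Fubini's theorem and Markov's inequality, with probability at least $1-2\delta$ over $\Phi$,

$$\mathbb P_U\{\nu(U\Phi)\le\delta\}\le1/2. \tag{7}$$

This event does not refer to any particular $\mathcal Y$.

Fix $\Phi$ satisfying (7), and then fix $\mathcal Y$ and $\sigma$. By Lemma 3.1, some $U$ makes $U\mathcal Y$ balanced and also has $\nu(U\Phi)>\delta$. For this $U$ we have $\kappa(U\Phi)\le\operatorname{cost}(U\Phi,U\mathcal Y)<\sigma$. So $E(LU\Phi,\sigma)$ contains the event that defines $\nu(U\Phi)$. $\square$

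To prove Theorem 3.1, scale so that $\tau=1$. Take $\epsilon=1/2$, and let $\mathfrak F$ consist of all manifolds of reach at least $1$ that satisfy (4). Lemma 2.5 shows that this family is allowed.

For a unit vector $u$, put $\zeta_u=|\Theta u|^2-1$. By the Cauchy–Schwarz inequality and (2),

$$\mathbb E\big[|\zeta_u|\,\mathbf 1_{|\zeta_u|>1/4}\big]\le C_1e^{-c_1M}.$$

We apply Lemma 3.2 with $\delta=4C_1e^{-c_1M}$ and fix $\Phi$, $\mathcal Y$ and $\sigma$ as there. The conclusion of the theorem is unaffected by a rotation, so we may take $U=I$.

Let $\Psi=L\Phi$ and $E=E(\Psi,\sigma)$. Since $E$ has measure greater than $\delta$, we get $\mathbb E[\,|\zeta_u|\mid E\,]\le1/2$ for every $u$. In other words, the eigenvalues of $\mathbb E[\Theta^T\Theta\mid E]$ lie in $[1/2,3/2]$.

The mean of an integrable random vector in finite dimensions belongs to the convex hull of any set that carries it. So there are $\Theta_1,\dots,\Theta_r\in E$ and positive weights $\lambda_i$ with sum $1$ such that

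$$\tfrac12|x|^2\le\sum_{i=1}^r\lambda_i|\Theta_ix|^2\le\tfrac32|x|^2\qquad\text{for all }x\in\mathbb R^N. \tag{8}$$

For each $i$, choose a balanced $\mathcal Y_i\in\mathfrak F$ that witnesses $\Theta_i\in E$. Put

$$d_0(x)=\operatorname{dist}(\Phi x,\mathcal Y),\qquad d_i(x)=\operatorname{dist}([\Psi,\Theta_i]x,\mathcal Y_i),\qquad e=d_0+\Big(\sum_{i=1}^r\lambda_id_i^2\Big)^{1/2}.$$

Each of $d_0,\dots,d_r$ has $L^p$ norm less than $\sigma$. Because $p\ge2$, the triangle inequality in $L^{p/2}$ gives

$$\|e\|_{L^p(\mu)}\le2\sigma. \tag{9}$$

#### 3.2.3 Passing from one manifold to another

A point of a balanced manifold can be decoded from either half of its coordinates. The next lemma provides a decoder that stays smooth along a second manifold, wherever that manifold goes.

**Lemma 3.3** *Let $\mathcal A$ be a $K$-dimensional manifold, and let $\mathcal B\subset\mathbb R^M$ be a $\tfrac12$-balanced manifold of any dimension, both of reach at least $1$. Let $J$ be $L$ or $R$. Let $\varphi:\mathcal A\to J\mathbb R^M$ be smooth and $B$-Lipschitz with $[\varphi]_2\le\Lambda$, where $B,\Lambda\ge1$. Then there is a smooth map $\Pi:\mathcal A\to\mathbb R^M$ such that, for all $y,y'\in\mathcal A$ and $b\in\mathcal B$,*

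$$|\Pi(y)-b|\le C|\varphi(y)-Jb|, \tag{10}$$

$$|\Pi(y)-\Pi(y')|\le C|\varphi(y)-\varphi(y')|+\tfrac18|y-y'|, \tag{11}$$

*and $[\Pi]_2\le C_BK(K+\Lambda)$.*

**Proof:** See Appendix B.

Fix $i$. We use the lemma twice, with $\mathcal A=\mathcal Y$ and $\mathcal B=\mathcal Y_i$. First take $J=L$ and $\varphi(y)=Ly$, obtain $\Pi_i$, and put

$$G_i=R\,\Pi_i .$$

Then take $J=R$ and $\varphi=G_i$, obtain $\Pi_i'$, and put

$$W_i(y)=Ly-L\Pi_i'(y).$$

Both $G_i$ and $W_i$ are $C$-Lipschitz, with $[G_i]_2\le CK^2$ and $[W_i]_2\le CK^3$.

The map $G_i$ predicts the resampled measurements. The map $W_i$ is small on the data and prevents a collapse elsewhere. Pairing a map with the defect of an approximate inverse in this way is the device behind the outer bi-Lipschitz extension of [18]; we need a version with second derivatives.

Since $\mathcal Y$ is balanced, (11) for $\Pi_i'$ gives

$$\tfrac12|y-y'|\le|Ly-Ly'|\le|W_i(y)-W_i(y')|+C|G_i(y)-G_i(y')|+\tfrac14|y-y'|.$$

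Thus $(G_i,W_i)$ is $C$-bi-Lipschitz on all of $\mathcal Y$.

Now let $x\in X$ and $y=y(x)$, and let $b\in\mathcal Y_i$ be nearest to $[\Psi,\Theta_i]x$. Write $\Delta=d_0(x)+d_i(x)$. The two matrices share their first half, so

$$|Ly-Lb|\le|Ly-\Psi x|+|\Psi x-Lb|\le2\Delta.$$

By (10) for $\Pi_i$, we get $|G_i(y)-Rb|\le C\Delta$. By (10) for $\Pi_i'$, it follows that $|\Pi_i'(y)-b|\le C\Delta$. Since $|Rb-\Theta_ix|\le2d_i(x)$, we conclude that

$$|G_i(y(x))-\Theta_ix|+|W_i(y(x))|\le C\big(d_0(x)+d_i(x)\big). \tag{12}$$

#### 3.2.4 Concatenating the embeddings

We combine these maps as one combines sensors in a joint manifold [8]. Define

$$F^\sharp(y)=\big(\sqrt{\lambda_i}\,G_i(y),\ \sqrt{\lambda_i}\,W_i(y)\big)_{i=1}^r,\qquad Tx=\big(\sqrt{\lambda_i}\,\Theta_ix,\ 0\big)_{i=1}^r,$$

both with values in $\mathbb R^{rM}$. The weights sum to $1$, so $F^\sharp$ is $C$-bi-Lipschitz and $[F^\sharp]_2\le CK^3$. By (12), $|F^\sharp(y(x))-Tx|\le Ce(x)$.

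By (8), the linear map $T$ is $\sqrt2$-bi-Lipschitz on all of $\mathbb R^N$. Write $F^\sharp=TF_1+F_2$, where $F_1$ takes values in $\mathbb R^N$ and $F_2$ is orthogonal to the range of $T$. Then

$$Z=(F_1,F_2):\mathcal Y\to\mathbb R^N\times\mathbb R^{rM}$$

is $C$-bi-Lipschitz, satisfies $[Z]_2\le CK^3$, and obeys

$$|F_1(y(x))-x|+|F_2(y(x))|\le Ce(x). \tag{13}$$

This is the lift we want, except that it uses extra coordinates.

#### 3.2.5 Synthesis

We fold the extra coordinates into $\mathbb R^N$ with a random linear map. Such a map may have a large operator norm and so may magnify curvature. To avoid this, we first confine $Z$ locally to suitable subspaces.

**Lemma 3.4** *Let $\mathcal A$ be a $K$-dimensional manifold of reach at least $1$. Let $Z$ be a smooth $B$-bi-Lipschitz map on $\mathcal A$ with $[Z]_2\le\Lambda$, and let $\Lambda,\beta\ge1$. Take $A$ and $\chi_a$ from Lemma 2.4 with $h\le c_B/(\beta K^2\Lambda)$. For $a\in A$, let $Q_a$ be the orthogonal projector onto a subspace $S_a$ that contains $Z(a)$ and $dZ(\operatorname{Tan}_a)$. Then $\widetilde Z=\sum_a\chi_aQ_aZ$ satisfies $|\widetilde Z-Z|\le C\Lambda h^2$.*

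*Suppose a linear map $\Xi$ has norm at most $\beta$ on every $S_a+S_{a'}$. Suppose also that it changes by a factor of at most $2$ the length of every $Z(a)-Z(a')$ and of every vector in each $dZ(\operatorname{Tan}_a)$. Then $\Xi\widetilde Z$ is $C_B$-bi-Lipschitz and $[\Xi\widetilde Z]_2\le C\beta K^2\Lambda$.*

**Proof:** See Appendix C.

Apply the lemma to $Z=(F_1,F_2)$ with $\beta=3$, $\Lambda=CK^3$ and $h=c/K^5$. Let $S_a'$ be the span of $F_2(a)$ and $dF_2(\operatorname{Tan}_a)$, with projector $Q_a'$, and let $S_a=\mathbb R^N\times S_a'$. Let $\Xi(z_1,z_2)=z_1+\Gamma z_2$, where $\Gamma$ is an auxiliary Gaussian matrix with $N$ rows.

For fixed $z$ we have $|\Xi z|^2=|z_1|^2+|\Gamma z_2|^2+2\langle z_1,\Gamma z_2\rangle$. This is within $|z|^2/100$ of $|z|^2$ except with probability $Ce^{-cN}$. By the net argument of [2, Lemma 5.1], $\Xi$ is $2$-bi-Lipschitz on a fixed $j$-dimensional subspace except with probability $C^je^{-cN}$.

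We need this on three kinds of subspace: $\{0\}\times(S_a'+S_{a'}')$, the line through $Z(a)-Z(a')$, and $dZ(\operatorname{Tan}_a)$. There are at most $3(\#A)^2$ of them, each of dimension at most $2K+2$. If $C_0$ is the constant in (4), then

$$K+\log\#A\le CH_1(\mathcal Y)\log(2K)\le\frac{C}{C_0}M\log M\le\frac{C}{C_0}N .$$

For $C_0$ large, a union bound shows that some $\Gamma$ meets all the hypotheses of Lemma 3.4. Fix it and set

$$F=\Xi\widetilde Z=F_1+\sum_a\chi_a\,\Gamma Q_a'F_2 .$$

Then $F$ is $C$-bi-Lipschitz, which also gives the volume bound. Since $[F]_2\le CK^5$, Lemma 2.3 gives the bound on the reach. Finally $|F-F_1|\le2|F_2|$, so (13) and (9) give the bound on the error. This proves Theorem 3.1. $\square$

### 3.3 Proof of Theorem 3.2

It suffices to prove the theorem with $C\epsilon$ in place of $\epsilon$ in (5) and in the Lipschitz constant.

By (2), a fixed vector $v$ has $\big||\Theta v|-|v|\big|>\epsilon|v|$ with probability at most $C_2e^{-c_2\epsilon^2M}$. Apply Lemma 3.2 to the family of all compact sets allowed by the theorem, with $\delta=4C_2e^{-c_2\epsilon^2M}$. As before, we may take $U=I$. Put $\Psi=L\Phi$ and $E=E(\Psi,\sigma)$.

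The set $E$ is a union of open sets, one for each balanced model, and countably many of them cover it. We can therefore choose a witness $\mathcal Y_\Theta$ measurably for $\Theta\in E$. Put $d_\Theta(x)=\operatorname{dist}([\Psi,\Theta]x,\mathcal Y_\Theta)$, write $\mathbb P_E$ for the Gaussian law conditioned on $E$, and define

$$q(x)=\inf\{t\ge0:\mathbb P_E(d_\Theta(x)>t)\le1/4\},\qquad e(x)=\max\{q(x),\operatorname{dist}(\Phi x,\mathcal Y)\}.$$

Then $\mathbb P_E(d_\Theta(x)>q(x))\le1/4\le\mathbb P_E(d_\Theta(x)\ge q(x))$. The second inequality gives $\ell(q(x))\le4\,\mathbb E_E\,\ell(d_\Theta(x))$, so $\int\ell(e)\,d\mu\le5\sigma$. When the cost is $\operatorname{err}_\infty$, every $d_\Theta$ is less than $\sigma$ on $X$, so $e\le\sigma$.

*Distances.* Fix $x,x'\in X$, and put $v=x-x'$ and $t=e(x)+e(x')$. Each of the events

$$d_\Theta(x)>e(x),\qquad d_\Theta(x')>e(x'),\qquad\big||\Theta v|-|v|\big|>\epsilon|v|$$

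has $\mathbb P_E$-probability at most $1/4$. Choose $\Theta\in E$ outside all three.

If $z$ is within $t$ of a difference of two points of a balanced set, then $|Lz|$ and $|Rz|$ differ from $|z|$ by at most $\epsilon|z|+4t$. This applies to $z=[\Psi,\Theta]v$ and to $z=\Phi v$. Comparing consecutive terms in the list

$$|v|,\quad|\Theta v|,\quad|[\Psi,\Theta]v|,\quad|\Psi v|,\quad|\Phi v|$$

gives $\big||\Phi v|-|v|\big|\le C\epsilon|v|+Ct$, which is (5).

*Decoding.* The same comparison gives $|v|\le(1+C\epsilon)|\Phi v|+Ct$. Squaring,

$$|x-x'|^2\le(1+C\epsilon)|\Phi x-\Phi x'|^2+\gamma^2\big(e(x)^2+e(x')^2\big),\qquad\gamma=C\epsilon^{-1/2}.$$

Let $(u_x)_{x\in X}$ be an orthonormal family in a Hilbert space $\mathcal H$. The last inequality says that the map $(\Phi x,\gamma e(x)u_x)\mapsto x$ is well defined and $(1+C\epsilon)$-Lipschitz. By Kirszbraun's theorem, which is used in a related way in [19], it extends to $\mathbb R^M\times\mathcal H$ with the same constant. Let $D(z)$ be the value of the extension at $(z,0)$. Then $|D(\Phi x)-x|\le C\gamma e(x)$.

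*Lifting.* Run this construction with absolute constants, once in each direction. It gives $C$-Lipschitz maps $D_0:\mathbb R^M\to\mathbb R^N$ and $D_1:\mathbb R^N\to\mathbb R^M$ with $|D_0(\Phi x)-x|+|D_1(x)-\Phi x|\le Ce(x)$. Put

$$F(z)=\big(D_0(z),\ z-D_1(D_0(z))\big).$$

Then $|F(\Phi x)-(x,0)|\le Ce(x)$. The map $F$ is $C$-Lipschitz, and it has the $C$-Lipschitz left inverse $(u,u')\mapsto D_1(u)+u'$. $\square$

### 3.4 Proof of Corollary 3.1

Choose $\mu$ with support $X$. Lemma 2.5 and the last assertion of Theorem 3.2, with $\mathcal Y=\Phi X$ and $\sigma\to0$, give (6).

Whether $X$ has reach at least $(1-\epsilon)\tau$ does not depend on $\Phi$. Suppose it does not. We show that, with high probability, the hypothesis on $\Phi X$ then fails. By Lemma 2.1 we can fix in advance $x,x'\in X$ such that $v=x'-x$ satisfies

$$\operatorname{dist}(v,\operatorname{Tan}_x)>\frac{|v|^2}{2(1-\epsilon)\tau}.$$

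Let $S$ be the span of the cone $\operatorname{Tan}_x$, and let $k=\dim S$. Almost surely $\dim\Phi S=\min(k,M)$. If $k+1\le c\epsilon^2M$, then by (2) we may also assume that $\Phi$ changes lengths in $S+\mathbb Rv$ by a factor in $[1-\epsilon/3,1+\epsilon/3]$.

Suppose $\Phi X$ satisfies the hypothesis. By (6) and compactness of the unit sphere, $\Phi$ maps $\operatorname{Tan}_x$ onto the tangent space of $\Phi X$ at $\Phi x$. Hence $k=K$, and so $k+1\le c\epsilon^2M$. It follows that

$$\operatorname{dist}(\Phi v,\operatorname{Tan}_{\Phi x})>\frac{1-\epsilon/3}{(1+\epsilon/3)^2}\cdot\frac{|\Phi v|^2}{2(1-\epsilon)\tau}\ge\frac{|\Phi v|^2}{2\tau}.$$

This contradicts Lemma 2.1 for $\Phi X$, and the bound on the reach follows.

By (6), $X$ is a topological $K$-manifold. A topological manifold of positive reach is a $C^{1,1}$ submanifold [11, Remark 4.20], [17]. $\square$

### 3.5 Remarks

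1. In Theorem 3.1 only $\mu$, $\tau$ and $p$ are fixed before $\Phi$ is drawn. The manifold, its dimension, its volume and the error level may all depend on $\Phi$. A union bound allows $e^{c'M}$ values of $\tau$ at once. The data must be fixed first, since otherwise they could be placed in the kernel of $\Phi$.

2. The assumption $N\ge M\log M$ is used only in Section 3.2.5. For smaller $N$ one can append zero coordinates to the data, and the lift then lies in $\mathbb R^{\lceil M\log M\rceil}$.

3. A bounded loss in Theorem 3.2 handles outliers. Fix $r>0$, and let $\ell$ rise from $0$ at $r$ to $1$ at $2r$. If less than a fraction $\alpha$ of the projected data is farther than $r$ from $\mathcal Y$, then $e\le2r$ outside a set of mass $5\alpha$.

4. We have not optimized the factor $K^5$. We do not know whether it can be replaced by an absolute constant, or whether the error factor in Theorem 3.1 can be made $1+\epsilon$. The proof uses rotation invariance, so it does not cover Bernoulli or structured matrices. It establishes that the lift exists and gives no efficient algorithm for finding it.

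## 4 Stylized Applications

### 4.1 Compressed Sensing without a prior model

Suppose a sensor takes Gaussian measurements of a fixed data set, one row at a time, and rescales so that the current matrix is Gaussian in our normalization. Consider the following rule: *stop at the first $M\ge M_0$ for which the measurements are fitted to the desired accuracy by some set $\mathcal Y$ with $M\ge C\epsilon^{-2}w(\mathcal Y)^2$.* The rule uses no prior information about the signals. It does not even use the entries of $\Phi$.

The rule is valid. The failure probabilities in Theorem 3.2, summed over $M\ge M_0$, total at most $\rho$ when $M_0=C\epsilon^{-2}\log(1/(\epsilon\rho))$. So with probability $1-\rho$, the bound (5) holds at whatever time the sensor stops.

The rule also stops, up to a constant factor, by the time the forward theorem applies. Suppose the data are within root-mean-square distance $\sigma_0$ of an unknown compact set $\mathcal X$, and $M\ge C'\epsilon^{-2}w(\mathcal X)^2$ with $C'$ large. By Gordon's theorem, with high probability $\Phi$ shrinks no secant of $\mathcal X$ by more than a factor $2$. Then

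$$w(\Phi\mathcal X)\le2\,\mathbb E_g\sup_{s\in S(\mathcal X)}\langle g,\Phi s\rangle .$$

The expectation on the right is a $1$-Lipschitz function of $\sqrt M\,\Phi$, and its mean is at most $w(\mathcal X)$. So $\mathcal Y=\Phi\mathcal X$ meets the width condition except with probability $Ce^{-c\epsilon^2M}$.

For the fit, let $z(x)$ be any square-integrable vector field that does not depend on $\Phi$. Then

$$\int|\Phi z(x)|^2\,d\mu\le2\int|z(x)|^2\,d\mu\qquad\text{except with probability }e^{-cM}, \tag{14}$$

because the ratio of the integrals is a convex combination of $\chi^2_M/M$ variables. Taking $z(x)$ to be the residual from $\mathcal X$ gives $\operatorname{err}_2(\Phi,\Phi\mathcal X)\le\sqrt2\,\sigma_0$.

### 4.2 Manifold learning

Theorem 3.1 justifies reading topology from compressed data. Suppose $\Phi X$ is at Hausdorff distance less than $\sigma$ from a manifold $\mathcal Y$ allowed by the theorem, and take $p=\infty$. Every point of $\mathcal Y$ is within $2\sigma$ of some $y(x)$. Hence $X$ is within Hausdorff distance $C\sigma$ of $F(\mathcal Y)$. For example, a well-sampled Klein bottle in the measurements comes from a well-sampled Klein bottle of controlled reach in the signals.

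We can also transfer the testing problem of [12] to the measurement space. Say that a measure *satisfies* $\mathrm{MH}(K,V,\tau,\sigma)$ if its root-mean-square distance to some $K$-dimensional manifold of volume at most $V$ and reach at least $\tau$ is less than $\sigma$. Write $\Phi\mu$ for the law of $\Phi x$.

**Corollary 4.1** *Fix a compactly supported $\mu$ and parameters $K,V,\tau,\sigma$. Suppose $N\ge M\log M$ and*

$$M\ge C\left(K\log(2K)+\log_+\frac{V}{\omega_K\tau^K}+\log_+\frac\tau\sigma\right).$$

*There are absolute constants $C_1,C_2$ such that, with probability at least $1-Ce^{-cM}$, each of the following statements implies the next:*

1. *$\mu$ satisfies $\mathrm{MH}(K,\ V,\ \tau,\ \sigma)$;*
2. *$\Phi\mu$ satisfies $\mathrm{MH}(K,\ C_1^KV,\ \tau/(C_1K^3),\ 3\sigma)$;*
3. *$\mu$ satisfies $\mathrm{MH}(K,\ C_2^KV,\ \tau/(C_2K^8),\ C_2\sigma)$.*

**Proof:** The second implication is Theorem 3.1 with $\tau/(C_1K^3)$ in place of $\tau$.

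For the first, scale so that $\tau=1$, and fix a manifold $\mathcal M$ that witnesses statement 1. We cannot simply use $\Phi\mathcal M$, because preserving distances does not by itself control reach (see [9]). Instead, apply Lemma 3.4 to the inclusion $Z$ of $\mathcal M$, with

$$\Xi=\Phi,\qquad S_a=\mathbb Ra+\operatorname{Tan}_a,\qquad\beta=3\sqrt K,\qquad h=c\min(K^{-3},\sqrt\sigma).$$

The length conditions hold with probability $1-Ce^{-cM}$, by Lemma 2.5 and Gordon's theorem. By (2) with $t=\sqrt K$, the norm condition fails with probability at most $2(\#A)^2e^{-MK/2}$. Our hypothesis on $M$ gives $\log\#A\le MK/8$, so this is at most $2e^{-M/4}$.

Lemmas 3.4 and 2.3 now show that $\Phi\widetilde Z(\mathcal M)$ has the stated volume and reach. The set $\widetilde Z(\mathcal M)$ does not depend on $\Phi$. Since $|\widetilde Z-Z|\le Ch^2\le\sigma$, its root-mean-square distance from $\mu$ is less than $2\sigma$. By (14), the projected error is less than $3\sigma$. $\square$

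As in [12], the gaps between statements 1 and 3 depend only on $K$. Up to such gaps, the manifold hypothesis can be decided from a number of measurements per signal that depends neither on $N$ nor on the number of signals.

## A Proofs of Lemmas 2.2 and 2.4

*Lemma 2.2.* The bound on the second fundamental form gives $\|\dot P_y\|\le1$. Hence $\|P_y-P_a\|\le1/5$ when $|y-a|<1/10$. For $y,y'\in\mathcal A$ in this ball, Lemma 2.1 gives

$$|(I-P_a)(y-y')|\le\big(\tfrac1{10}+\tfrac15\big)|y-y'|,\qquad\text{so}\qquad|P_a(y-y')|\ge0.95\,|y-y'|.$$

Thus $y\mapsto P_a(y-a)$ is a diffeomorphism from this part of $\mathcal A$ onto an open subset of $\operatorname{Tan}_a$. By compactness, the image is relatively closed in the ball of radius $1/20$, so it contains that ball. Let $f_a$ be the inverse map. Then $\|Df_a\|\le1/0.95$.

For a unit vector $\xi$, the vector $D^2f_a(\xi,\xi)$ is orthogonal to $\operatorname{Tan}_a$. Its component tangent to $\mathcal A$ is therefore at most $1/5$ of its length. Its normal component is a value of the second fundamental form and has length at most $0.95^{-2}$. So $\|D^2f_a\|\le2$. $\square$

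*Lemma 2.4.* By Lemma 2.2, a ball of radius $r\le1/20$ centered on $\mathcal A$ contains volume between $\omega_K(r/2)^K$ and $\omega_K(2r)^K$. The balls of radius $h/2$ about the points of $A$ are disjoint. This bounds $\#A$ and shows that at most $20^K$ points are active at any $y$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Following an idea of [16], we raise the bump functions to a power comparable to the dimension:

$$\psi_a(y)=\psi(|y-a|^2/h^2),\qquad\Sigma=\sum_a\psi_a^{K+2},\qquad\chi_a=\psi_a^{K+2}/\Sigma .$$

Maximality of $A$ gives $\Sigma\ge1$. For $j=1,2$, Hölder's inequality gives

$$\sum_a\psi_a^{K+2-j}\le(20^K)^{j/(K+2)}\,\Sigma^{1-j/(K+2)}\le400\,\Sigma .$$

Since $|\dot\psi_a|\le C/h$ and $|\ddot\psi_a|\le C/h^2$, the $j$-th derivatives of the functions $\psi_a^{K+2}$ have absolute values summing to at most $C(K/h)^j\Sigma$. The quotient rule finishes the proof. $\square$

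## B Proof of Lemma 3.3

We build one decoder that is smooth everywhere and another that is exact on $J\mathcal B$, and then interpolate between them. Let $t=c_B/(K+\Lambda)$, where $c_B$ is small enough for the requirements below.

*A Lipschitz decoder.* Since $\mathcal B$ is balanced, the inverse of $J|_{\mathcal B}$ is $2$-Lipschitz. Extend it to $J\mathbb R^M$ by Kirszbraun's theorem, and let $u$ be the composition of this extension with $\varphi$. Let $d(y)=\operatorname{dist}(\varphi(y),J\mathcal B)$. Then

$$|u(y)-b|\le2|\varphi(y)-Jb|\qquad\text{for all }b\in\mathcal B, \tag{15}$$

and the increments of both $u$ and $d$ are at most twice those of $\varphi$.

*Smoothing.* We claim that there is a smooth $\bar u$ with

$$|\bar u-u|\le t,\qquad|\dot{\bar u}|\le2|\dot\varphi|+C_B(K+\Lambda)t,\qquad|\ddot{\bar u}|\le C_BK/t, \tag{16}$$

and a smooth $\bar d$ related to $d$ in the same way.

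Use Lemma 2.4 with $h=1/100$. Let $k$ be the probability density on $\operatorname{Tan}_a$ proportional to $\psi(4|\xi|^2)^{K+2}$. It is supported in the unit ball and is maximal on the ball of radius $1/2$, so the Hölder argument of Appendix A gives $\int|\nabla k|\le CK$. With $s=t/(4B)$, put

$$u_a(y)=\int u\big(f_a(P_a(y-a)+s\xi)\big)\,k(\xi)\,d\xi .$$

The map $u\circ f_a$ is $4B$-Lipschitz, so $|u_a-u|\le t$. Almost everywhere, each directional derivative of $u\circ f_a$ has at most twice the norm of the same derivative of $\varphi\circ f_a$. The second derivatives of $\varphi\circ f_a$ are at most $C_B\Lambda$. Therefore $|\dot u_a|\le2|\dot\varphi|+C_B\Lambda t$. Moving one derivative onto $k$ gives $|\ddot u_a|\le C_BK/t$.

Set $\bar u=\sum_a\chi_au_a$. Then (3), with $z=u(y)$ and $z'=0$, gives (16). The construction of $\bar d$ is identical.

*An exact decoder near $J\mathcal B$.* By Lemma 2.3, $J\mathcal B$ is a manifold of reach at least $1/32$. Let $r=1/640$. For $b\in\mathcal B$, Lemma 2.2 gives a smooth map from the ambient open ball of radius $r$ about $Jb$ into $J\mathcal B$. It fixes the points of $J\mathcal B$ in that ball, and its first two derivatives are at most $C$. Let $\pi_b$ be this map followed by $(J|_{\mathcal B})^{-1}$.

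The first two derivatives of $\pi_b$ are also at most $C$. To see this, let $\gamma$ be a curve in $\mathcal B$ with $|J\gamma'|,|J\gamma''|\le C$. Balance gives $|\gamma'|\le C$. The normal part of $\gamma''$ is at most $|\gamma'|^2$. So $J$ maps the tangential part of $\gamma''$ to a vector of length at most $C$, and balance bounds that part as well.

Take a second partition of unity, with $h=r/(16B)$, and work on the open set $\Omega=\{d<r/4\}$. For each net point $a$, choose $b_a\in\mathcal B$ with $|\varphi(a)-Jb_a|=d(a)$. Let $y\in\Omega$, let $a$ be active at $y$, and choose $b^*\in\mathcal B$ with $|\varphi(y)-Jb^*|=d(y)$. Then $|\varphi(y)-\varphi(a)|\le r/8$ and $d(a)<3r/8$. Hence $\varphi(y)$ and $Jb^*$ both lie within $3r/4$ of $Jb_a$. Since $\pi_{b_a}(Jb^*)=b^*$, we get $|\pi_{b_a}(\varphi(y))-b^*|\le Cd(y)$.

Define $v=\sum_a\chi_a\,\pi_{b_a}\circ\varphi$ on $\Omega$. By (15), and by (3) with $z=b^*$ and $z'=0$,

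$$|v-u|\le Cd,\qquad|\dot v|\le C|\dot\varphi|+C_BKd,\qquad|\ddot v|\le C_B(\Lambda+K+K^2d). \tag{17}$$

*Interpolation.* Let $\eta=\psi(\bar d/(2t))$. This function equals $1$ where $d\le t$, and it is supported in $\{d\le9t\}\subset\Omega$. Define

$$\Pi=\bar u+\eta\,(v-\bar u).$$

From (16) and (17),

$$|\Pi-u|\le C\min(d,t). \tag{18}$$

Since $d(y)\le|\varphi(y)-Jb|$, the bounds (15) and (18) give (10).

On the support of $\eta$ we have $|v-\bar u|\le Ct$. We also have $|\dot\eta|\le C|\dot{\bar d}|/t$ and $|\ddot\eta|\le C_BK/t^2$. The product rule now gives

$$|\dot\Pi|\le C|\dot\varphi|+C_B(K+\Lambda)t,\qquad|\ddot\Pi|\le C_BK/t. \tag{19}$$

The second bound is the claimed estimate for $[\Pi]_2$.

It remains to prove (11). Let $c_0$ be a small absolute constant, and suppose first that $|y-y'|\le c_0/\Lambda$. Join the points by a geodesic of length $l\le2|y-y'|$. Along it, $|\dot\varphi|\le|\varphi(y)-\varphi(y')|/l+\Lambda l$. Integrating (19),

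$$|\Pi(y)-\Pi(y')|\le C|\varphi(y)-\varphi(y')|+C\Lambda l^2+C_B(K+\Lambda)t\,l .$$

The last two terms total at most $|y-y'|/8$ when $c_0$ and $c_B$ are small.

If $|y-y'|>c_0/\Lambda$, then (18) gives $|\Pi(y)-\Pi(y')|\le2|\varphi(y)-\varphi(y')|+Ct$. For small $c_B$ we have $Ct\le|y-y'|/8$. $\square$

## C Proof of Lemma 3.4

Let $a$ be active at $y$, so that the geodesic distance between them is at most $4h$. Taylor's theorem and parallel transport give

$$Z(y)=Z(a)+dZ(\xi)+O(\Lambda h^2),\qquad\dot Z(y)=dZ(\xi')+O(\Lambda h),$$

where $\xi,\xi'\in\operatorname{Tan}_a$, $|\xi|\le4h$ and $|\xi'|=1$. The main terms lie in $S_a$. Therefore $|Q_aZ-Z|\le C\Lambda h^2$ and $|Q_a\dot Z-\dot Z|\le C\Lambda h$ at $y$. This proves the first claim.

Put $g_a=\Xi Q_aZ$ and $F=\Xi\widetilde Z=\sum_a\chi_ag_a$. The range of $Q_{a'}-Q_a$ lies in $S_a+S_{a'}$. So for $a,a'$ active at $y$,

$$|g_{a'}-g_a|\le C\beta\Lambda h^2,\qquad|\dot g_{a'}-\dot g_a|\le C\beta\Lambda h,\qquad|\ddot g_{a'}|\le\beta\Lambda .$$

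Now use (3) with $z=g_a$ and $z'=\dot g_a$. This gives $|\ddot F|\le C\beta K^2\Lambda$. Applying $\Xi Q_a$ to the two expansions above, we also get

$$F(y)=\Xi Z(a)+O(Bh),\qquad\dot F(y)=\Xi\,dZ(\xi')+O(\beta K\Lambda h).$$

By the choice of $h$, the second formula implies $1/(4B)\le|\dot F|\le4B$.

Let $C'$ be a large absolute constant. If $|y-y'|\ge C'B^2h$, apply the first formula at $y$ and at $y'$. Since $\Xi Z$ is $2B$-bi-Lipschitz on $A$, the ratio $|F(y)-F(y')|/|y-y'|$ lies between $1/(4B)$ and $4B$.

Otherwise, join $y$ and $y'$ by a geodesic of length $l$ with $|y-y'|\le l\le2|y-y'|\le2C'B^2h$. For small $c_B$,

$$4Bl\ge|F(y)-F(y')|\ge\frac l{4B}-C\beta K^2\Lambda\,l^2\ge\frac l{8B}.\qquad\square$$

## D Proof of Proposition 3.1

Let $A$ be a maximal $(\alpha/2)$-separated subset of the ball of radius $10/\alpha$ in $\mathbb R^M$. Then $\#A\le(1+40/\alpha^2)^M$. Let $\mathcal Y$ be a union of $K$-spheres of radius $\tau=\alpha/8$, one centered at each point of $A$. The spheres are at least $2\tau$ apart, so $\mathcal Y$ has reach at least $\tau$. Each has volume at most $2(K+1)\omega_K\tau^K$, which gives the bound on $H_\tau(\mathcal Y)$.

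Every $z\in\mathbb R^M$ satisfies

$$\operatorname{dist}(z,\mathcal Y)\le5\alpha/8+|z|\,\mathbf 1_{|z|>10/\alpha}.$$

The projected data are the columns of $\Phi$. They are independent copies of a Gaussian vector $z$ with $\mathbb E|z|^4\le3$. Hence

$$\big(\mathbb E\operatorname{dist}(z,\mathcal Y)^2\big)^{1/2}\le5\alpha/8+\sqrt3\,\alpha/10<\alpha,$$

and the law of large numbers proves the first claim.

By Lemma 2.4, any $K$-dimensional manifold of volume at most $V'$ and reach at least $\tau'$ is covered by $n_0$ balls of radius $1/100$, where $n_0$ does not depend on $N$. Distinct basis vectors are $\sqrt2$ apart, so each ball is within $0.6$ of at most one of them. The root-mean-square distance from $\mu$ is therefore at least $0.6\sqrt{1-n_0/N}$, which exceeds $1/2$ for large $N$. $\square$
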